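# Derivability in System P Is EXPSPACE-Complete for Propositional Inclusion Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of reasoning with the rules of System P from finitely many conditionals in three propositional team logics with lax disjunction. Sauerwald and Kontinen found that System P reduces preferential dependence logic to classical reasoning. Derivability is accordingly coNP-complete there. We show that for inclusion logic it is coNEXP-complete with at most one conditional, and EXPSPACE-complete with two or more. Furthermore, two conditionals of size polynomial in r can force derivations of height 2^r, and the System P closure of two conditionals need not be induced by any preferential model.

## 1 Introduction

We ask how far the collapse of System P to classical reasoning extends among team logics. We prove a tight lower bound showing that it does not reach inclusion logic.

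Team semantics evaluates formulas on sets of valuations. Two of its principal logics are dependence logic (Väänänen 2007), which is downward closed, and inclusion logic (Galliani 2012), which is union closed. Non-monotonic reasoning in the style of Kraus, Lehmann and Magidor (KLM, 1990) can be specified by preferential models or by the rules of System P. Over classical logic the two specifications agree, and derivability from a finite set of conditionals is coNP-complete (Lehmann and Magidor 1992).

Sauerwald and Kontinen (2024) combined these subjects. They proved that a preferential dependence logic satisfying System P is classical up to *flattening*, the replacement of dependence atoms by ⊤. They also observed that ordinary entailment in inclusion logic satisfies System P, and they proposed conditionals and their complexity for further study. Later work treats the complexity of inference from a given model (Sauerwald, Meier and Kontinen 2025) and representation theorems for System C (Kontinen, Meier and Sauerwald 2026), both without inclusion atoms. Ding et al. (2024) study Systems C and CL over non-distributive lattices. Monotonic entailment is coNEXP^NP-complete for propositional dependence logic and coNEXP-complete for quantified propositional inclusion logic (Hannula 2019). We know of no earlier study of System P derivability for inclusion logic.

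The table gives the resulting classification. Every entry is a completeness result, and the bold entry is the main contribution.

| Logic | Monotonic entailment | System P, at most one conditional | System P, two or more |
|---|---|---|---|
| PL | coNP | coNP | coNP |
| PL(dep) | coNEXP^NP | coNP | coNP |
| PL(⊆) | coNEXP | coNEXP | **EXPSPACE** |

Thus the same rules that make dependence logic easy make inclusion logic very hard. The reason is that two conditionals can act on each other exponentially often. The upper bound also needs a new argument, since derivations range over triply exponentially many inequivalent formulas.

Our results concern the rules of System P. Example 9 shows that, for inclusion logic, these are strictly weaker than reasoning over all preferential models that obey them. The proofs follow the references.

## 2 Propositional Team-Based Logics

**Syntax and Semantics.** Fix a non-empty finite set N of variables, and let V be the set of valuations over N. A *team* is a subset of V. Formulas of PL are built from literals, ⊥ and ⊤ by ∧ and ∨.

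A team satisfies a literal if all its members do. Only ∅ satisfies ⊥, every team satisfies ⊤, and ∧ is classical. A team X satisfies φ ∨ ψ if X = Y ∪ Z for possibly overlapping teams Y ⊨ φ and Z ⊨ ψ. The logics PL(dep) and PL(⊆) add, respectively, the following atoms over variables:

- X ⊨ =(ā, b) if members of X that agree on ā agree on b;
- X ⊨ ā ⊆ b̄ if for each v ∈ X there is w ∈ X with v(ā) = w(b̄).

The disjunctive normal form Θ_X of a team X is satisfied exactly by the subteams of X. The flattening φ^f of a PL(dep)-formula satisfies φ ⊨ φ^f, and {v} ⊨ φ holds exactly when v ⊨ φ^f.

**The Lattice of Inclusion Logic.** A *family* is the set of teams satisfying some PL(⊆)-formula. Families contain ∅ and are closed under unions. Ordered by inclusion ≤, they therefore form a finite lattice with meet ∧ and join ∨. Distributivity fails in general, but a well-known weaker law holds (see Adaricheva, Gorbunov and Tumanov 2003).

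**Proposition 1.** *If H ∨ A = H′ ∨ A = G for families H, H′, A, then (H ∧ H′) ∨ A = G.*

If ⊤ and ⊥ may occur inside inclusion atoms, every union-closed set of teams containing ∅ is definable (Yang 2022). Our atoms contain only variables, as in Sauerwald and Kontinen (2024), so we need a variant of this fact.

A valuation is *constant* if it gives all variables the same value. A *test* is a pair τ = (X, v) with v ∈ X ⊆ V, where X = V is required if v is constant. Put

M(τ) = M(X, v) = { Y : it is not the case that v ∈ Y ⊆ X }.

For w ∈ X, let X^w be V if w is constant, and X otherwise. Then (X^w, w) is a test, and X ∉ M(X^w, w).

**Proposition 2.**

*(a) For each test τ, the set M(τ) is defined by a formula of size 2^{O(|N|)}.*

*(b) Let A be a family, or a union-closed set of teams that contains ∅ and involves no constant valuation. If X ∉ A, then A ⊆ M(X^w, w) for some w ∈ X. Hence A is the intersection of the M(τ) that contain it, and is a family.*

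## 3 Reasoning from Conditionals

**System P.** The rules are as follows.

- (Ref) φ |~ φ.
- (LLE) From φ ≡ ψ and φ |~ γ infer ψ |~ γ.
- (RW) From φ ⊨ ψ and γ |~ φ infer γ |~ ψ.
- (CM) From φ |~ ψ and φ |~ γ infer φ ∧ ψ |~ γ.
- (Cut) From φ |~ ψ and φ ∧ ψ |~ γ infer φ |~ γ.
- (Or) From φ |~ γ and ψ |~ γ infer φ ∨ ψ |~ γ.

A *knowledge base* K is a finite set of conditionals. We write K ⊢ φ |~ ψ if φ |~ ψ has a derivation whose leaves are members of K or instances of (Ref). Leaves have height 0, and the side conditions on ⊨ and ≡ need no derivation. The *derivability problem* asks whether K ⊢ φ |~ ψ, given K, φ and ψ. Hardness refers to polynomial-time many-one reductions.

We may take N to consist of the variables of the input, with one added if there are none. Indeed, substituting a variable of N for each further variable preserves ⊨, so it preserves derivations and their height.

**Preferential Models.** A preferential model is a strictly partially ordered set of states labelled by teams, in which each φ-state is or lies above a minimal φ-state. It induces φ |~ ψ if all minimal φ-states satisfy ψ. It is *standard* if its labels are exactly the non-empty teams. Sauerwald and Kontinen (2024) show that the induced relation satisfies System P if, for all φ and ψ,

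(⋆) every minimal team of φ ∨ ψ is a minimal team of φ or of ψ.

**Dependence Logic.** Their flattening theorem has the following axiomatic form.

**Proposition 3.** *In PL and PL(dep), K ⊢ φ |~ ψ holds if and only if K^f ⊢ φ^f |~ ψ^f holds classically. Derivability is coNP-complete, with or without a bound on the number of conditionals.*

## 4 Results for Inclusion Logic

**Complexity and Height of Derivations.** The main theorem gives the exact complexity and the exact number of conditionals at which it is reached.

**Theorem 4.** *The following hold for PL(⊆).*

*(a) Derivability from at most one conditional is coNEXP-complete.*

*(b) Derivability from arbitrary finite knowledge bases is in EXPSPACE.*

*(c) Deciding {p |~ ⊥, α |~ β} ⊢ α |~ ¬q is EXPSPACE-hard, where p and q are variables.*

*(d) Derivability is also EXPSPACE-hard for two-element knowledge bases that hold in a standard preferential model satisfying System P.*

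**Theorem 5.** *For each r there are PL(⊆)-formulas α, β of size polynomial in r such that α |~ ⊥ is derivable from {p |~ ⊥, α |~ β}, but only with height at least 2^r.*

Note that Theorem 5 allows intermediate formulas of any size. Theorem 4 rules out an efficient analogue of Proposition 3, because coNP ⊆ PSPACE ≠ EXPSPACE.

**Corollary 6.** *Derivability for PL(⊆) has no polynomial-time reduction to classical derivability. An exponential-time many-one reduction would imply coNEXP = EXPSPACE.*

**One Conditional and Two Conditionals.** From now on we identify formulas with families, as (LLE) and (RW) permit. A single conditional needs to be applied only once.

**Proposition 7.** *Let B₁ ≤ A₁. Then {A₁ |~ B₁} ⊢ A |~ B if and only if A ≤ B, or both B₁ ≤ A ∧ B and A ≤ (A ∧ B) ∨ A₁.*

Two conditionals compute a fixed point. Let K = {p |~ ⊥, G |~ B}, where B ≤ G and no constant valuation occurs in G. Let T be the set of valuations that make p true.

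Call v ∈ X *essential in X* if v belongs to every U ∈ G with X∖T ⊆ U ⊆ X. In particular, all members of X∖T are essential in X. Define

S₀ = B,

S_{d+1} = { X ∈ S_d : each v ∈ X is essential in some Y ∈ S_d with Y ⊆ X }.

The limit S of this decreasing sequence is the largest subset of B with the following property:

(†) Each valuation of each member X is essential in some member Y ⊆ X.

**Proposition 8.** *For K as above and every family C:*

*(a) If G |~ C has a derivation of height d, then S_{d+1} ⊆ C.*

*(b) K ⊢ G |~ C if and only if S ⊆ C.*

**Relation to Preferential Models.** Sauerwald and Kontinen exhibit preferential models that violate System P. In inclusion logic, the other direction of the KLM representation theorem fails too.

**Example 9.** Take distinct non-constant valuations u, w ∉ T and t ∈ T. Put

Y = {w, t}, U = {w, u}, X = {w, t, u},

G = {∅, Y, U, X}, B = {∅, Y, X}, H = {∅, U, X}.

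The last three are families by Proposition 2. Let K = {p |~ ⊥, G |~ B}. Since t is essential in Y, we have S = B, so K ⊬ G |~ {∅, Y}. Proposition 7 gives K ⊢ H |~ {∅, U}.

Consider any preferential model in which all consequences of K hold. A minimal G-state labelled X would also be a minimal H-state, which is impossible. Since G |~ B holds, the model induces G |~ {∅, Y}. Hence no preferential model, standard or otherwise, induces exactly the consequences of K.

## 5 Conclusion

Flattening makes System P classical for dependence logic. For inclusion logic, two conditionals suffice for EXPSPACE-hardness. This is optimal in two respects: one conditional is no harder than monotonic entailment, and further conditionals do not raise the complexity. We leave open the complexity of entailment over all preferential models of inclusion logic that satisfy System P, which by Example 9 is a different problem.

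## A Supplementary Material

### A.1 Proofs for Sections 2 and 3

*Proof of Proposition 1.* Call a non-empty team of G irreducible if it is not the union of two proper subteams from G. Every team of G is a union of irreducible ones. So, for H, A ≤ G, we have H ∨ A = G exactly when H contains every irreducible team of G outside A. This condition on H is preserved by intersection. ∎

*Proof of Proposition 2.* (a) The formula Θ_{V∖{v}} defines M(V, v). Now let v be non-constant. For each w ∉ X, choose a variable r_w with v(r_w) ≠ w(r_w) and a variable q_w with v(q_w) = w(r_w). The atom q_w ⊆ r_w holds in {v, w} and fails in {v}. Hence M(X, v) is defined by

Θ_{V∖{v}} ∨ ⋁_{w∉X} (Θ_{{v,w}} ∧ q_w ⊆ r_w).

(b) If a constant valuation c occurs in a team satisfying φ, then {c} ⊨ φ. This follows by induction on φ, since {c} satisfies every inclusion atom.

Let X ∉ A. By union closure, some w ∈ X lies in no subteam of X from A. If w is non-constant, this says A ⊆ M(X, w). If w is constant, then {w} ∉ A, so w does not occur in A at all, and A ⊆ M(V, w). ∎

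*Proof of Proposition 3.* Considering singletons shows that φ ⊨ ψ implies the classical entailment of ψ^f from φ^f. Flattening a derivation therefore gives a classical derivation.

Conversely, φ^f is equivalent to the disjunction of the Θ_{{v}} with v ⊨ φ^f, and each of these entails φ. So φ^f |~ φ is derivable without assumptions. Also φ^f ∧ φ ≡ φ. Thus φ |~ ψ yields φ^f |~ ψ^f by (Cut) and (RW). In the other direction, φ^f |~ ψ^f and (φ ∧ ψ)^f |~ φ ∧ ψ yield φ^f |~ ψ by (Cut) and (RW), and then φ |~ ψ by (CM).

So each conditional is interderivable with its flattening. Classical derivations remain valid in team semantics, which proves the equivalence. Membership in coNP follows from Lehmann and Magidor (1992). For K = ∅ the problem includes classical validity. ∎

### A.2 Proofs of Propositions 7 and 8

We use four derived rules.

- (And) From A |~ B and A |~ C infer A |~ B ∧ C.
- (Add) From A |~ B and H ≤ B infer A ∨ H |~ B.
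- (Down) From A |~ B and B ≤ C ≤ A infer C |~ B.
- (Up) From A |~ B, B ≤ A and B |~ C infer A |~ C.

For (And), apply (CM) and then (Cut) twice, starting from A ∧ B ∧ C |~ B ∧ C. The other three follow from (Or), (CM) and (Cut), respectively. By (And) and (RW), we may assume that each member A |~ B of a knowledge base has B ≤ A.

The next lemma adapts to lattices a connection between choice functions and closure operators due to Koshevoy (1999).

**Lemma 10.** *Let g be an extensive, monotone and idempotent map on families such that g(A) = g(B) implies g(A ∧ B) = g(A). Then the relation "A |~ B iff g(A ∧ B) = g(A)" satisfies System P.*

*Proof.* (Ref) and (LLE) are immediate. (RW) and (Cut) hold because a family lying between two families with the same g-value has that value too. (CM) is the hypothesis applied to A ∧ B and A ∧ C. For (Or), the premises give A, B ≤ g((A ∨ B) ∧ C), so the same bound holds for A ∨ B. ∎

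*Proof of Proposition 7.* If A ≤ B, use (Ref) and (RW). Under the second condition, (Add) gives (A ∧ B) ∨ A₁ |~ A ∧ B, and (Down) gives A |~ A ∧ B.

For the converse, put g(H) = H ∨ A₁ if B₁ ≤ H, and g(H) = H otherwise. This map is extensive, monotone and idempotent. If g(H) = g(H′), then either H = H′, or both contain B₁ and Proposition 1 gives g(H ∧ H′) = g(H). The relation of Lemma 10 contains A₁ |~ B₁, and hence all its consequences. Finally, A ≤ g(A ∧ B) is the stated condition. ∎

*Proof of Proposition 8.* Let P be the family defined by p, which consists of all subsets of T.

(a) Both members of K follow from G ∨ P |~ ⊥. By Proposition 7, every consequence A |~ A′ of K therefore satisfies A ≤ (A ∧ A′) ∨ G ∨ P. Hence, if the conclusion of a step in the derivation has its antecedent below G ∨ P, so do the premises. This uses the last inequality for (CM) and is immediate for the other rules. So all antecedents in a derivation of G |~ C lie below G ∨ P.

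Next we show:

(1) If H ≤ G ∨ P and S_d ⊆ H ∨ P, then S_{d+1} ⊆ H.

Let v ∈ X ∈ S_{d+1}, and let v be essential in Y ∈ S_d with Y ⊆ X. There is Z ∈ H with Y∖T ⊆ Z ⊆ Y, and there is U ∈ G with Z∖T ⊆ U ⊆ Z. Since v is essential in Y, we get v ∈ U ⊆ Z ⊆ X. Thus X is a union of teams of H, which proves (1).

Call a conditional *plain* if it follows from p |~ ⊥ alone. We claim that each A |~ A′ at height at most d in the derivation is plain or satisfies S_d ⊆ A ∧ A′. In either case it has the following property, by Proposition 7 and (1) if it is plain:

(2) If S_d ⊆ A, then S_{d+1} ⊆ A ∧ A′.

The claim holds at the leaves. Consider a step whose premises have height at most d. If all premises are plain, so is the conclusion. Otherwise S_d is contained in both sides of some premise, and we distinguish the rules.

- For (LLE), (RW) and (Or), S_d is contained in both sides of the conclusion.
- For (CM), with premises A |~ A′ and A |~ A″, we have S_d ⊆ A. Applying (2) to both premises gives S_{d+1} ⊆ A ∧ A′ ∧ A″.
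- For (Cut), with premises A |~ A′ and A ∧ A′ |~ A″, we have S_d ⊆ A ∧ A′. Applying (2) to the second premise gives the same inclusion.

This proves the claim. Since S_d ⊆ G, property (2) at the root proves (a).

(b) Necessity follows from (a). For sufficiency, let F be the least family with K ⊢ G |~ F, which exists by (And). Then F ≤ B, and it suffices to show that F has property (†).

Let v ∈ X ∈ F, and choose Y ⊆ X minimal with v ∈ Y ∈ F. Suppose that v is not essential in Y, so that some U ∈ G has Y∖T ⊆ U ⊆ Y∖{v}. Put

H = G ∧ M(Y, v) and G′ = G ∧ (H ∨ P).

These are families because v is non-constant. Minimality of Y gives F ⊆ H ∪ {Y}. Also U ∈ H, so Y ∈ H ∨ P. Hence F ≤ G′, and G |~ G′ is derivable.

Now (Add) gives H ∨ P |~ H, then (Down) gives G′ |~ H, and (Up) gives G |~ H. So Y ∈ F ≤ H, a contradiction. ∎

### A.3 Proofs of the Lower Bounds

We encode exponentially large instances by storing circuit computations in valuations. This technique is familiar from the satisfiability problem for inclusion logic (Hella et al. 2015).

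Let E be a set of binary strings of equal length, called *points*. A *scheme* consists of a set D ⊆ E and maps h₁, …, h_t : D → E, where either t = 1 or all values lie outside D. A set X ⊆ E *obeys* it if, for each e ∈ X ∩ D, some h_i(e) is in X. We write this as e → h₁(e) ∨ … ∨ h_t(e).

**Lemma 11.** *Suppose that E, subsets E_p and E_q of E, and a list of schemes are given by Boolean circuits. The points can be identified with distinct non-constant valuations so that variables p and q indicate E_p and E_q, and a variable o is true at every point. For each scheme, one can compute in polynomial time a PL(⊆)-formula whose teams are exactly the subsets of E that obey it.*

*Proof.* Extend each h_i by the identity outside its domain. Form one circuit with input x̄ that computes all strings ȳ_i = h_i(x̄), the indicators o, p, q of E, E_p, E_q, and the negation of o. Take one variable for each input and each gate.

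Let the PL-formula χ say that all gates are correctly evaluated and that o is true. Its valuations correspond bijectively to E and are non-constant. For a scheme, use

χ ∧ (ȳ₁ ⊆ x̄ ∨ … ∨ ȳ_t ⊆ x̄).

Every team satisfying this formula obeys the scheme. Conversely, if X obeys the scheme, the sets X_i = {e ∈ X : h_i(e) ∈ X} cover X. If t = 1, then X₁ = X. Otherwise h_i ∘ h_i = h_i. In both cases h_i maps X_i into itself, so X_i ⊨ ȳ_i ⊆ x̄. ∎

*Proof of Theorem 5.* Let m = 2^r + 1. The points are u₁, …, u_m and t₀, …, t_m, with indices in binary, and E_p consists of the t_j. Define G by

- t₀ → u₁, and t_j → u_j for j ≥ 1;
- u_j → u_{j−1} and u_j → t_{j−2} for j ≥ 2;
- u_j → t_j ∨ u_{j+1} for j < m, and u_m → t_m.

The disjunctive clauses form two schemes, one for each parity of j. Define B by adding u_j → t_{j−1} for all j. Lemma 11 gives formulas α and β for G and B of size polynomial in r.

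Let X_j = {u₁, …, u_j, t₀, …, t_j} for 1 ≤ j ≤ m. The non-empty teams of B are the X_j. Those of G are the X_j and the X_j∖{t_{j−1}}. Thus t_{j−1} is the only inessential member of X_j, and for j > 1 it is essential in X_{j−1}. By induction,

S_d = {∅} ∪ {X_j : j > d}.

By Proposition 8, G |~ ⊥ is derivable, and any derivation of height d has d + 1 ≥ m. ∎

We next use two standard complete problems. An instance is a formula

Φ = Q₁x₁ … Q_m x_m (C₁ ∧ … ∧ C_m)

with three literals in each clause. It is given by m in binary and by circuits that compute Q_j and C_j from j. Truth of Φ is EXPSPACE-complete, by the Cook–Levin construction applied to alternating exponential time (Chandra, Kozen and Stockmeyer 1981). We may assume Q₁ = ∃. If all quantifiers are existential, truth is NEXP-complete (Papadimitriou and Yannakakis 1986). Write ℓ(j, s) for the literal "x_j = s".

*Proof of Theorem 4(c).* A *node of level k* is a pair ν = (k, s) with 1 ≤ k ≤ m and s ∈ {0, 1}. Its *block* Z_ν consists of points a(ν, j) for 1 ≤ j ≤ m and *marks* t(ν, j) for 1 ≤ j ≤ k.

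Let E consist of all blocks and all literals. Let E_p be the set of marks, and let E_q be the union of the two blocks of level 1. Define G by the following clauses, for all nodes ν = (k, s):

(G) a(ν, j) → t(ν, j) ∨ ℓ(j, s′), for j ≤ k and both values of s′.

Define B by adding these clauses:

- (B1) Each point of a block requires the next point in a fixed cyclic order of that block.
- (B2) If k < m, then a(ν, 1) → a((k+1, s′), 1) for both values of s′.
- (B3) If Q_k = ∀, then a(ν, 1) → ℓ(k, s).
- (B4) If k = m, then a(ν, j) requires one of the three literals of C_j.

This is a fixed number of schemes, so Lemma 11 yields α and β in polynomial time. By (B1), a team of B that meets a block contains it. Among the clauses of G, a mark occurs only on the right of its own two clauses. Hence, for X ∈ B containing Z_ν:

(3) t(ν, j) is essential in X if and only if X contains at most one of ℓ(j, 0) and ℓ(j, 1).

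We show that Φ is true if and only if some team of S meets E_q. Call an assignment σ to x₁, …, x_k *winning* if it makes the remaining quantified formula true.

*From winning assignments to S.* Let ν = (k, s), and let σ be winning of length k, with σ(x_k) = s if Q_k = ∀. Let X(σ, ν) consist of

- the literals ℓ(j, σ(x_j)) for j ≤ k, and both literals of each later variable;
- the block Z_ν, and all blocks of level greater than k.

This team belongs to B. In particular, (B4) holds because σ extends to an assignment satisfying all clauses.

We verify (†) for the set of all these teams, by downward induction on k. Points other than marks are essential in X(σ, ν), and by (3) so are the marks of Z_ν. If k < m, then for each node ν′ of level k + 1 there is a winning extension σ′ for which X(σ′, ν′) is defined. These two subteams of X(σ, ν) contain all remaining marks, and the induction hypothesis applies to them.

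Thus all X(σ, ν) belong to S. If Φ is true, there is one of level 1, and it meets E_q.

*From S to winning assignments.* Let ν have level k, and let X be minimal among the teams of S containing Z_ν. By (†), each mark of Z_ν is essential in some Y ∈ S with Y ⊆ X. This Y contains Z_ν, so Y = X. By (3), X contains at most one literal of each of x₁, …, x_k.

We claim that every assignment σ to x₁, …, x_k satisfying these literals is winning. For k = m this follows from (B4).

For k < m, we argue by downward induction. Let s′ ∈ {0, 1}. By (B2), X contains the block of (k+1, s′). Choose a minimal Y ∈ S with Y ⊆ X that contains this block. Then Y has at most one literal of x_{k+1}, so σ extends to an assignment σ′ satisfying all literals of Y on x₁, …, x_{k+1}. By induction σ′ is winning. If Q_{k+1} = ∀, then (B3) forces σ′(x_{k+1}) = s′. As s′ was arbitrary, σ is winning for either quantifier.

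If some team of S meets E_q, the claim yields a winning assignment of length 1. Since Q₁ = ∃, the formula Φ is true.

By Proposition 8(b), α |~ ¬q is derivable exactly when Φ is false. As EXPSPACE is closed under complement, hardness follows. ∎

*Proof of Theorem 4(d).* Add a point κ ∈ E_p∖E_q that occurs in no clause. The preceding proof is unaffected. Let K′ = {p |~ Θ_{{κ}}, G |~ B}. Since K′ follows from {p |~ ⊥, G |~ B}, it derives G |~ ¬q only if Φ is false.

Conversely, let F be least with K′ ⊢ G |~ F. The argument for Proposition 8(b) still applies to each v ≠ κ. Indeed, its family H then contains {κ}, so P |~ H is derivable. Hence deleting κ from all teams of F gives a subset of B with property (†). If Φ is false, no team of F meets E_q, so K′ ⊢ G |~ ¬q.

Finally, order the non-empty teams by Y ≺ X if Y ⊊ X or Y = {κ} ≠ X. This standard model satisfies K′, since {κ} ∈ B is the only minimal team of P and of G. A minimal team of a disjunction equals one of its two parts, so (⋆) holds. ∎

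*Proof of Theorem 4(a).* Model checking for PL(⊆) takes polynomial time (Hella et al. 2019). Guessing a counterexample team therefore puts ⊨ in coNEXP. By Proposition 7, derivability is a fixed positive Boolean combination of entailments, so it is in coNEXP too. For K = ∅ it coincides with ⊨.

For hardness, let Φ be existential. Take as points the literals, which form E_q, and points a₁, …, a_m. Let A say that each a_j requires its cyclic successor and a literal of C_j. Let A′ say that each literal requires its complement. Put

ψ = q ∨ (A′ ∧ o ⊆ q).

A team of A consisting only of literals satisfies ψ. Every other team of A contains all a_j, and satisfies ψ exactly when it contains complementary literals. So A ⊨ ψ if and only if Φ is false. ∎

### A.4 Proof of the Upper Bound

Let K = {A_i |~ B_i : 1 ≤ i ≤ k} with B_i ≤ A_i. For I ⊆ {1, …, k}, let A_I and B_I be the corresponding joins, the empty join being ⊥. Classically, derivability can be tested by choosing a subset of K and forming its quasi-conjunction (Adams 1975). We keep the choice of a subset, but replace the quasi-conjunction by a recursion of exponential depth.

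A *claim* is a triple ⟨G, I, τ⟩, where A_I ≤ G and τ is a test. Put

G[I, τ] = (G ∧ M(τ)) ∨ A_I.

Then G[I, τ] ≤ G. Moreover:

(4) If G = H ∨ A_I and H ≤ M(τ), then G[I, τ] = G.

A claim is *certified* if it is the root of a finite tree built by the following rules. Each rule has the conclusion ⟨G, I, τ⟩ with τ = (X, v).

- **(R1)** If B_I ≤ M(τ), no premises are needed.
- **(R2)** If v is non-constant, choose w ∈ X, and put ρ = (X^w, w) and G′ = (G ∧ M(τ) ∧ M(ρ)) ∨ A_I. The premises are ⟨G′, I, ρ⟩ and all ⟨G′, I, (Y, v)⟩ with v ∈ Y ⊊ X.
- **(R3)** Choose J ⊆ I. The premises are ⟨G, J, τ⟩ and all ⟨G[I, τ], I, ρ⟩ such that ρ = (Y^w, w), w ∈ Y ⊆ X and G[J, τ] ≤ M(ρ).

**Lemma 12.** *If ⟨G, I, τ⟩ is certified, then K ⊢ G[I, τ] |~ M(τ).*

*Proof.* We use induction on the tree.

(R1) By (Or) and (RW), A_I |~ M(τ) is derivable. Apply (Add).

(R2) By (4) and induction, G′ |~ M(π) is derivable for each test π in a premise. The intersection of these M(π) omits every Y with v ∈ Y ⊆ X. Hence (And) gives G′ |~ M(τ). Apply (Add) with G ∧ M(τ).

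(R3) By (4) and induction, G[I, τ] |~ M(ρ) is derivable for each listed ρ. Let Y ∈ G[I, τ] belong to all these M(ρ). If Y ∈ M(τ), then Y ∈ G ∧ M(τ) ≤ G[J, τ]. Otherwise Y ⊆ X, and again Y ∈ G[J, τ], since Proposition 2(b) would otherwise give a listed ρ with Y ∉ M(ρ). Thus G[I, τ] |~ G[J, τ] is derivable. The first premise and (Up) finish the proof. ∎

**Lemma 13.** *Suppose that ⟨G, I, (X, v)⟩ has a tree of height at most h. If G ≤ G₁ and (X₁, v) is a test with X₁ ⊆ X, then ⟨G₁, I, (X₁, v)⟩ has one too.*

*Proof.* We use induction on h, noting that M(X, v) ≤ M(X₁, v). Rule (R1) remains applicable.

For (R2) with X₁ ⊊ X, apply the induction hypothesis to the premise ⟨G′, I, (X₁, v)⟩, using G′ ≤ G ≤ G₁. If X₁ = X, choose the same w. The first components of the premises only grow.

For (R3), choose the same J. The first premise follows by induction. Every test ρ now listed was listed before, and the first component of its premise has only grown. ∎

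For A_I ≤ G, say that (G, I) *passes* τ if G[I, τ] = G and ⟨G, I, τ⟩ is certified. Let F_I(G) be the intersection of the M(τ) over all passed tests.

**Lemma 14.** *The following hold whenever A_I ≤ G.*

*(i) K ⊢ G |~ F_I(G), and F_I(G) ∨ A_I = G.*

*(ii) If F_I(G) ≤ M(τ), then (G, I) passes τ.*

*(iii) F_{{i}}(A_i) ≤ B_i for each i.*

*(iv) F_I(G ∨ H) ≤ F_I(G) ∨ H for each family H.*

*(v) If J ⊆ I, A_J ≤ G′ and F_I(G) ≤ G′ ≤ G, then F_I(G) ≤ F_J(G′).*

*Proof.* Write F = F_I(G).

(i) Derivability follows from Lemma 12 and (And). Every test with G ≤ M(τ) is passed, by (R1). So F ≤ G by Proposition 2. Each passed test satisfies (G ∧ M(τ)) ∨ A_I = G, and Proposition 1 gives F ∨ A_I = G.

(ii) Let τ = (X, v). If v is constant, then {v} ∉ F. The only test that omits {v} is τ, so τ is passed.

For non-constant v, use induction on |X|. All (Y, v) with v ∈ Y ⊊ X are passed by induction. Since X ∉ F, some passed test (Z, w) has w ∈ X ⊆ Z. Put ρ = (X^w, w). Then X^w ⊆ Z, so F ≤ M(ρ), and ⟨G, I, ρ⟩ is certified by Lemma 13. By (i), both G[I, τ] and the family G′ of (R2) equal G. Hence (R2) shows that τ is passed.

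(iii) By (R1), the pair (A_i, {i}) passes every τ with B_i ≤ M(τ). Apply Proposition 2.

(iv) Suppose F ∨ H ≤ M(τ). By (ii) and Lemma 13, ⟨G ∨ H, I, τ⟩ is certified. By (i) and (4), (G ∨ H)[I, τ] = G ∨ H. So (G ∨ H, I) passes τ. Apply Proposition 2.

(v) Let (G′, J) pass τ. Then F ≤ G′ = G′[J, τ] ≤ G[J, τ]. Joining with A_I and using (i) gives G[I, τ] = G. Now apply (R3) with J. The first premise is certified by Lemma 13. Each other premise is ⟨G, I, ρ⟩ with F ≤ M(ρ), and is certified by (ii). So (G, I) passes τ. ∎

**Lemma 15.** *K ⊢ A |~ B if and only if F_I(A ∨ A_I) ≤ A ∧ B for some I.*

*Proof.* The items (i)–(v) are those of Lemma 14. Given such an I, item (i) yields A ∨ A_I |~ A ∧ B, and (Down) and (RW) yield A |~ B.

For the converse, say that H *triggers* I if F_I(H ∨ A_I) ≤ H. Every family triggers ∅, by (i). If H triggers I, so does every larger family, by (iv).

Suppose that H triggers I and that H ∨ A_I triggers J. Put G = H ∨ A_{I∪J}. Applying (v) first with G′ = G and then with G′ = H ∨ A_I gives

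F_{I∪J}(G) ≤ F_J(G) ≤ H ∨ A_I, and then F_{I∪J}(G) ≤ F_I(H ∨ A_I) ≤ H.

So H triggers I ∪ J.

It follows that H triggers a largest set I(H), which is monotone in H. Moreover, g(H) = H ∨ A_{I(H)} satisfies I(g(H)) = I(H). Thus g is extensive, monotone and idempotent.

If g(H) = g(H′) = G, then I(H) and I(H′) both equal I = I(G). Hence F_I(G) ≤ H ∧ H′, and (i) gives (H ∧ H′) ∨ A_I = G. So H ∧ H′ triggers I, and g(H ∧ H′) = G.

Lemma 10 now applies, and its relation contains K by (iii). Therefore K ⊢ A |~ B implies A ≤ g(A ∧ B). For I = I(A ∧ B), we get A ∨ A_I = (A ∧ B) ∨ A_I, and hence F_I(A ∨ A_I) ≤ A ∧ B. ∎

**Lemma 16.** *Every certified claim has a tree of height at most (k + 1)(3|V|² + 2).*

*Proof.* Choose a tree in which every subtree has the least possible height for its root. Along a branch from the root, these heights strictly decrease, while G and I weakly decrease. By Lemma 13, no pair (I, τ) occurs twice on a branch.

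The set I takes at most k + 1 values on the branch. For each value, at most two tests have a constant valuation. They divide the remaining tests into at most three stretches. Within a stretch the team of the test weakly decreases, so the stretch has at most |V|² tests. ∎

*Proof of Theorem 4(b).* Let n be the input length and A |~ B the query. By Proposition 2 and Lemmas 14(ii) and 15, it suffices to decide whether, for some I, the pair (A ∨ A_I, I) passes every test τ with A ∧ B ≤ M(τ).

Enumerate I and τ, and search for a tree depth first, up to the height 2^{O(n)} given by Lemma 16. Premises are enumerated one at a time, and first components are stored as formulas. Each rule uses the previous formula once and adds 2^{O(n)} symbols, by Proposition 2(a). Hence all stored formulas have size 2^{O(n)}.

All side conditions, including G[I, τ] = G, are entailments between such formulas. They can be decided in space 2^{O(n)} by enumerating teams and, at disjunctions, their splittings. The whole search therefore uses space 2^{O(n)}. ∎
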